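# Limits of computability in Bayesian robustness analysis for hierarchical mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract** Betrò, Bodini and Guglielmi (2006) expressed the upper posterior expectation over a generalized moment class of nonparametric priors as the value of a linear semi-infinite program, and left aside the finite approximation of this program. We show how far any such approximation can go. We consider location mixtures of a known symmetric kernel satisfying mild conditions, such as the normal, with mixing distributions on $[0,\infty)$ of mean at most 2. The quantity of interest is the mass of a fixed interval, and the constraints bound expectations of bounded piecewise affine functions of the observations. The upper posterior expectation can always be approximated from above. Conversely, every number in $[0,1)$ that can be approximated from above, computable or not, arises from a single constraint on two observations, and no algorithm guarantees an error bound smaller than 1/2. Strictly feasible problems are computable, but NEXP-hard to approximate if the kernel has finite variance. For analytic kernels, constraints on one observation always give computable values.

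**Keywords** Bayesian robustness analysis · Hierarchical mixture models · Moment theory · Linear semi-infinite programming · Computability

## 1 Introduction

A global robustness analysis reports the range of a posterior expectation as the prior runs through a class. Classes defined by finitely many moment conditions are attractive because this range can be calculated: its endpoints solve Linear Semi-Infinite Programming (LSIP) problems (Betrò and Guglielmi 2000), for which numerical methods are available (Betrò 2009).

Betrò et al. (2006) carried the reduction over to hierarchical mixture models. There the inequalities of the LSIP problem are indexed by mixing distributions. The authors noted that this infinite-dimensional index set calls for a finite approximation, which they did not pursue.

We prove that, in general, no approximation with error control exists. The obstruction appears for the normal kernel, with all the hypotheses of their theorem in force. One constraint is enough, namely a bound on the prior expectation of a piecewise linear function of two observations. In the model of Sect. 2 we identify the possible values of the upper posterior expectation exactly: they are the limits of computable nonincreasing sequences. Thus the upper bounds supplied by the LSIP problem are all that can be obtained. The example is minimal in two respects, since the value is computable when the constraints are strictly feasible and, for analytic kernels, when each involves one observation.

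Earlier negative results are of a different kind. Owhadi et al. (2015) show that posterior ranges can be as wide as possible, which concerns their size and not their determination. Ackerman et al. (2019) construct noncomputable conditional distributions, but also prove that conditioning is computable under sufficiently smooth additive noise, as in our normal model. Here the difficulty comes entirely from optimizing over the class. Hatami and Norine (2011) for graph densities, and Debus and Schabert (2026) for symmetric functions, prove that the exact validity of certain inequalities is undecidable. This does not exclude approximation. Indeed, unconstrained suprema over i.i.d. laws have finite approximations with explicit two-sided errors (Bellec and Fritz 2026, Theorem 2.4 and Remark 2.5, following D. Lacker). For constrained problems, Plávala (2026) studies complete hierarchies of outer relaxations. To our knowledge, no moment class given in closed form was known to have a noncomputable posterior range.

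Several ingredients are classical. Noncomputable monotone limits go back to Specker (1949), and the encoding of Diophantine equations in the coefficients of rational series is standard (Salomaa and Soittola 1978). We measure asymmetry in the manner of Rothman and Woodroofe (1972) and Székely and Móri (2001), and we use a uniqueness argument of Wiener–Hopf type. The new step is Theorem 3.1, by which one symmetry condition, unaffected by the noise, cuts out a segment of mixing distributions of prescribed length.

The problem is stated in Sect. 2, and symmetry conditions are studied in Sect. 3. The consequences for robustness analysis are drawn in Sect. 4. Two examples transfer the construction to other spaces of mixing distributions.

## 2 The problem

Consider the hierarchical model

$$X_i=Y_i+\xi_i,\qquad Y_1,Y_2,\ldots\mid\tilde\pi\ \text{ i.i.d. according to }\tilde\pi,\qquad \tilde\pi\sim q, \tag{1}$$

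where the $\xi_i$ are i.i.d. with density $\kappa$ and independent of everything else. The following condition is assumed throughout.

- K: $\kappa$ is even, positive, bounded and computable (hence continuous), and its characteristic function $\hat\kappa$ has no real zero.

The standard normal, Laplace, logistic and Cauchy densities satisfy K. The notions of computability that we need are recalled in Appendix A.

The prior $q$ is a probability on the weakly compact set

$$\mathcal S=\Big\{\pi\in\mathcal P([0,\infty)):\int y\,\pi(dy)\le2\Big\}.$$

A sample $x_1,\ldots,x_r$ has likelihood $l(\pi)=\prod_i p(x_i;\pi)$, where $p(x;\pi)=\int\kappa(x-y)\pi(dy)$. This function is continuous and positive on $\mathcal S$. Let

$$\Gamma=\Big\{q\in\mathcal P(\mathcal S):\int f_i\,dq\le\alpha_i,\ i=1,\ldots,m\Big\},\qquad U=\sup_{q\in\Gamma}\frac{\int gl\,dq}{\int l\,dq}, \tag{2}$$

and let $L$ be the corresponding infimum.

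We use the following case of Betrò et al. (2006, Theorem 4.1, Remark 2 and the discussion after Remark 3). If the $f_i$ are lower semicontinuous (l.s.c.), $g$ is upper semicontinuous (u.s.c.) and $\Gamma\neq\emptyset$, then $U$ is attained by a prior with at most $m+1$ atoms, and

$$U=\inf\Big\{\beta_0:\ \beta\in\mathbb R^m_+,\ \ \beta_0l(\pi)+\sum_i\beta_i(f_i(\pi)-\alpha_i)\ge g(\pi)l(\pi)\ \ \forall\pi\in\mathcal S\Big\}. \tag{3}$$

Their condition I6 holds here because $\min l>0$.

We restrict the constraints so that no complexity can be hidden in their description. Call a bounded function $\psi$ on $\mathbb R^d$ *elementary* if $\mathbb R^d$ splits into finitely many polyhedra on each of which $\psi$ is affine, all coefficients being algebraic numbers. Write $E_\pi$ and $P_\pi$ for expectation and probability given $\tilde\pi=\pi$. Problem (2) is *elementary* if:

- each $f_i$ has the form $f_i(\pi)=E_\pi\psi_i(X_1,\ldots,X_{d_i})$ with $\psi_i$ elementary, where $d_i$ is called the *order* of the constraint;
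- $g(\pi)=\pi(A)$, with $A=[1/2,3/2]$;
- the $\alpha_i$ and the data are rational, and $\Gamma\ne\emptyset$.

Bounds on predictive quantiles, for instance, have order one. An elementary problem is a finite object, so it can be the input of an algorithm. Its functions $f_i$ are continuous and $g$ is u.s.c., so Eq. (3) applies. A problem is *strictly feasible* if some prior satisfies all the constraints with strict inequality.

## 3 Some theory on symmetry conditions

We work with finite signed measures on $\mathbb R$, with convolution $*$ and total variation norm $\|\cdot\|$. Symmetry always means symmetry about 0, and $\mathbb N=\{0,1,\ldots\}$.

Let $a,b$ be polynomials in $k$ variables with integer coefficients, such that $a\ge0$ and $b\ge1$ on $\mathbb N^k$. Put

$$\tau=\inf_{n\in\mathbb N^k}\frac{a(n)}{a(n)+b(n)}. \tag{4}$$

Choose $\theta_1,\ldots,\theta_k\ge3$ such that $1,\theta_1,\ldots,\theta_k$ are linearly independent over $\mathbb Q$. Until Sect. 5 we take $\theta_j=3\sqrt{p_j}$, where $p_j$ is the $j$th prime. For rational $\varepsilon\in(0,1/6]$ and $\lambda\in(0,1)$, and with $|n|=\sum_jn_j$, define

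$$G_n=b(n)(\delta_{-2}-\delta_0+\delta_2)+2a(n)\delta_1,\qquad V=\frac1C\sum_{n\in\mathbb N^k}\lambda^{|n|}\,\delta_{6+\theta\cdot n}*G_n,$$

where $C=\sum_n\lambda^{|n|}(2a(n)+b(n))$.

The measure $V$ has total mass 1, is carried by $[4,\infty)$, and satisfies $\|V\|\le3$. As $\lambda\to0$, its first moment tends to $6+2a(0)/(2a(0)+b(0))<7$. We fix $\lambda$ so small that this moment is less than 7; such a value can be found by search. Finally, for real $t$, let

$$R=(1-\varepsilon)\delta_1+\varepsilon V,\qquad\sigma_t=t\delta_0+\frac{1-t}2(\delta_{-1}+\delta_1),\qquad\pi_t=R*\sigma_t. \tag{5}$$

**Theorem 3.1** *The measure $\pi_t$ is a probability if, and only if, $0\le t\le\tau$. In that case $\pi_t\in\mathcal S$ and $\pi_t(A)=\pi_t(\{1\})=(1-\varepsilon)t$. Moreover, from $a,b,\varepsilon,\lambda$ one can compute a finitely supported signed measure $\omega\neq0$, with rational weights and atoms in $\mathbb Z+\sum_j\theta_j\mathbb Z$, such that*

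$$\{\pi\in\mathcal P([0,\infty)):\pi*\omega\text{ is symmetric}\}=\{\pi_t:0\le t\le\tau\}. \tag{6}$$

*Proof* See Appendix B.

We now express Eq. (6) through the observations. Write $\omega=\sum_jc_j\delta_{w_j}$. Let $T$ be the random isometry of the line that equals $x\mapsto\operatorname{sgn}(c_j)(x+w_j)$ with probability $|c_j|/\|\omega\|$, and denote the set (6) by $\mathcal S_T$. Take copies $T_i$ of $T$, independent of each other and of the model, and put $Z_i=T_iX_i$. Define

$$f^{(2)}(\pi)=E_\pi\big[\min(|Z_1+Z_2|,1)-\min(|Z_1-Z_2|,1)\big],$$

$$f^{(3)}(\pi)=P_\pi(\text{the two of }Z_1,Z_2,Z_3\text{ of largest modulus have the same sign}).$$

Averaging over the finitely many values of the $T_i$ shows that both come from elementary functions. The first comes from a continuous function of two observations, and the second from a piecewise constant function of three. Neither of these functions depends on $\kappa$.

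**Corollary 3.1** *Each of the two conditions*

$$\int f^{(2)}dq\le0,\qquad\qquad\int f^{(3)}dq\le\frac12 \tag{7}$$

*defines, by itself, the class $\Gamma_T=\{q:q(\mathcal S_T)=1\}$, which is not empty.*

*Proof* Since $\hat\kappa$ is real,

$$E_\pi\sin(sZ_1)=\frac1{\|\omega\|}\sum_jc_jE_\pi\sin\big(s(X_1+w_j)\big)=\frac{\hat\kappa(s)}{\|\omega\|}\operatorname{Im}\big(\hat\pi(s)\hat\omega(s)\big). \tag{8}$$

A real measure is symmetric exactly when its Fourier transform is real. By K, the law of $Z_1$ is therefore symmetric if, and only if, $\pi\in\mathcal S_T$.

The function $1-\min(|x|,1)$ is the characteristic function of the Fejér density $w$, which is positive almost everywhere. Hence

$$f^{(2)}(\pi)=2\int\big(E_\pi\sin(sZ_1)\big)^2w(s)\,ds.$$

Next, $Z_1$ has a positive density. Let $h(s)=P_\pi(Z_1>s)-P_\pi(Z_1<-s)$. Conditioning on the variable of smallest modulus gives

$$f^{(3)}(\pi)=\frac12+\frac32E_\pi\big[h(|Z_1|)^2\big].$$

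Thus $f^{(2)}\ge0$ and $f^{(3)}\ge1/2$, with equality in either case exactly on $\mathcal S_T$. This set contains $\pi_0$. ∎

## 4 Solvable and unsolvable robustness problems

We first record what the LSIP formulation achieves. In all statements about algorithms, the kernel is fixed.

**Theorem 4.1** *For elementary problems the following hold.*

1. *An algorithm produces a nonincreasing sequence of rationals converging to $U$. In particular, $U$ is upper semicomputable.*
2. *An algorithm computes $U$ to any prescribed accuracy for all strictly feasible problems.*
3. *Suppose that $\kappa$ is real analytic and that each $\psi_i$ is a finite sum of products of elementary functions of one variable, as happens when all constraints have order one. Then $U$ is a computable number, whether or not the problem is strictly feasible.*

*Proof* By Eq. (3), $U=\inf_{\beta\in\mathbb R^m_+}\Phi(\beta)$, where

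$$\Phi(\beta)=\max_{\pi\in\mathcal S}\Big\{g(\pi)-\sum_i\beta_i\frac{f_i(\pi)-\alpha_i}{l(\pi)}\Big\}. \tag{9}$$

The function $\Phi$ is convex, and it is computable by Lemma A.1. Enumerating upper approximations of its values at rational points proves part 1.

For part 2, let $q^\circ$ satisfy the constraints with margin $\delta>0$. Integration gives $\Phi(\beta)\int l\,dq^\circ\ge\delta\sum_i\beta_i$. A search therefore finds a positive integer $B$ such that $\Phi>1$ wherever $\sum_i\beta_i=B$. Since $\Phi(0)\le1$, convexity yields $U=\min\{\Phi(\beta):\sum_i\beta_i\le B\}$, which can be computed.

For part 3, observe that $l$ and the $f_i$ are polynomials in finitely many integrals $\int z\,d\pi$. Here $z$ is either $\kappa(x_i-\cdot)$ or the convolution of $\kappa$ with an elementary function of one variable. Such a function is constant near $\pm\infty$, so each $z$ is analytic and computable.

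Take an optimal prior with finitely many atoms. By Rogosinski (1958), each atom can be replaced by a finitely supported probability with the same integrals of $y$, of $I_A$ and of all the functions $z$. Let $v^*$ list the prior weights, the mixture weights and the support points other than $1/2$ and $3/2$.

Near $v^*$ no support point enters or leaves $A$, so the posterior expectation is a computable analytic function of these parameters. Membership in $\mathcal S$ and in $\Gamma$ is expressed by finitely many weak inequalities between such functions. Lemma A.2 now applies. ∎

Part 3 concerns each problem separately and does not assert that one algorithm serves them all. Our main result is the converse of part 1.

**Theorem 4.2** *Consider the elementary problems with $\Gamma=\Gamma_T$, defined by either single constraint in Eq. (7).*

1. *For every upper semicomputable $\rho\in[0,1)$ there is a $T$ such that $L=0$ and $U=\rho$, for every kernel satisfying K and every sample.*
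2. *Fix $\eta\in(0,1)$. From a polynomial $D$ with integer coefficients one can compute a $T$ such that, for every such kernel and sample, $L=0$ and*
$$U=0\ \text{ if }D\text{ has a zero in }\mathbb N^k,\qquad U\ge1-\eta\ \text{ otherwise}.$$

*Consequently, for any fixed kernel, sample and $c<1/2$, no algorithm approximates $U$, or the range $U-L$, within $c$ on all these problems.*

*Proof* The posterior of any $q\in\Gamma_T$ is carried by $\mathcal S_T$, and $\Gamma_T$ contains the point mass at each $\pi_t$ with $0\le t\le\tau$. Hence $L=0$ and $U=(1-\varepsilon)\tau$.

For part 1, choose $\varepsilon<1-\rho$ and put $s=\rho/(1-\varepsilon-\rho)$. This number is upper semicomputable, so the set of $(u,v)\in\mathbb N^2$ with $u/(v+1)>s$ is computably enumerable. By fact A1 of Appendix A, it consists of the pairs for which some integer polynomial $D(u,v,\cdot)$ has a zero in natural numbers. With an integer $M>s$, let

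$$a=u+M(v+1)D^2,\qquad b=v+1.$$

The ratio $a/b=u/(v+1)+MD^2$ always exceeds $s$, and it takes every rational value greater than $s$. Thus $\tau=s/(1+s)=\rho/(1-\varepsilon)$.

For part 2, take $a=MD^2$ and $b=1$. Then $\tau=0$ if $D$ has a zero, and $\tau\ge M/(M+1)$ otherwise. It suffices to choose $M$ large and $\varepsilon$ small. If $\eta<1-2c$, an approximation within $c$ would separate the two cases and solve Hilbert's tenth problem. ∎

The constant $1/2$ is sharp, since the answer $1/2$ is always within $1/2$ of $U$.

**Corollary 4.1** *There is an elementary problem, with one constraint of order two, for which no algorithm produces lower bounds converging to $U$. For this problem there is no computable function $B$ such that, for every $j\ge1$, the LSIP problem (3) has a feasible point with $\beta_0\le U+1/j$ and $\beta_1\le B(j)$.*

*Proof* Take $\rho=1/2-\sum_e4^{-e-1}$, where $e$ runs through the halting set. This number is upper semicomputable and not computable. Convergent lower bounds, together with Theorem 4.1, would compute it. So would the numbers $\min_{0\le\beta\le B(j)}\Phi(\beta)$. ∎

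**Remark 1** The constraints in Eq. (7) are not strictly feasible, and by Theorem 4.1 this cannot be avoided. Relaxing the bound by a rational $\delta>0$ makes the value computable, uniformly in $\delta$. For the problem of Corollary 4.1, therefore, no algorithm can tell how small $\delta$ must be to reach a given accuracy.

Strict feasibility restores computability, but not efficiency. Recall that NEXP is the class of problems solvable in nondeterministic exponential time.

**Theorem 4.3** *Assume that $\kappa$ has finite variance, and fix the sample and $\eta\in(0,1/2)$. Consider strictly feasible elementary problems with two constraints, of orders one and two, given by piecewise constant functions with rational coefficients written in binary. It is NEXP-hard to distinguish $U\le\eta$ from $U\ge1-\eta$. In particular, no polynomial-time algorithm does so.*

*Proof* See Appendix C. The last assertion is unconditional, by the time hierarchy theorem. The margin of feasibility in the construction may be exponentially small in the length of the input.

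Both examples of Betrò et al. (2006) take for $g$ the indicator of a closed set of mixing distributions. In their first example the infimum needs a separate argument, because $-g$ is not u.s.c. The first part of the next theorem shows that no general method can replace that argument. In the second part the class and the hypothesis are fixed, the problem is strictly feasible, and only the data vary.

**Theorem 4.4**

1. *Fix the kernel and the sample, and let $\mathcal S_0$ be the closed set $\{\pi\in\mathcal S:\pi((1/2,3/2))=0\}$. No algorithm, given $T$, produces a sequence of rationals converging to the lower posterior probability of $\mathcal S_0$ over $\Gamma_T$, even if neither monotonicity nor error bounds are required.*
2. *Let $\kappa$ be the standard normal density $\varphi$, and let $\Gamma=\{q:q(\{\delta_0\})\ge1/2\}$. There is a $T$ such that, for each $c<1/2$, no algorithm, given a rational sample, approximates the upper posterior probability of $\mathcal S_T$ within $c$. Equation (3) holds for this problem.*

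*Proof* For part 1, use A1 to write the $e$th computably enumerable set as $W_e=\{v:D(e,v,\cdot)\text{ has a zero}\}$. Take

$$a=1+(v+1)D(e,v,\cdot)^2,\qquad b=v+1.$$

Then $a/b=1/(v+1)+D^2$, so $\tau=0$ exactly when $W_e$ is infinite. Now $\pi_t\in\mathcal S_0$ only for $t=0$. The lower posterior probability is therefore 1 if $W_e$ is infinite and 0 otherwise, and the claim follows from A2.

For part 2, take $\varepsilon=1/10$ and $\tau$ noncomputable, using the number $\rho$ of Corollary 4.1. Equation (3) holds because $\{\delta_0\}$ and $\mathcal S_T$ are closed.

For $x\in A$ write $p(x;\pi_t)/\varphi(x)=u(x)+tv(x)$. The functions $u$ and $v$ are computable by Eq. (5). Since $V*\sigma_0$ and $V*\sigma_1$ are carried by $[3,\infty)$ and have norm at most 3,

$$\varphi(x)v(x)\ge\tfrac9{10}\varphi(\tfrac12)\big(1-e^{-1/2}\cosh\tfrac12\big)-\tfrac6{10}\varphi(\tfrac32)>\tfrac1{50}.$$

Thus the largest likelihood ratio on $\mathcal S_T$ is $\Lambda(x)=u(x)+\tau v(x)$, a smooth positive function of $x$. It satisfies

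$$\Lambda(\tfrac12)\le\tfrac9{10}+\tfrac3{10}e^{-3}<1,\qquad\Lambda(\tfrac32)\ge e\,\pi_\tau(\{1,2\})\ge\tfrac9{20}e>1.$$

Since $\delta_0\notin\mathcal S_T$, a sample of $r$ observations equal to $x$ has upper posterior probability $\Lambda(x)^r/(1+\Lambda(x)^r)$.

Suppose that an algorithm approximates this number within $c$, and let $M=\log\frac{1+2c}{1-2c}$. An answer at most $1/2$ implies $r\log\Lambda(x)\le M$, and a larger answer implies $r\log\Lambda(x)\ge-M$. For all large $r$, the first case occurs at $x=1/2$ and the second at $x=3/2$.

Scanning the points $1/2+j/r$, we find a point $x_r$ at which the case changes. Since $\log\Lambda$ is Lipschitz on $A$, we have $\Lambda(x_r)=1+O(1/r)$. Hence

$$\tau=\frac{1-u(x_r)}{v(x_r)}+O(1/r),$$

with a constant independent of $r$. This makes $\tau$ computable, a contradiction. ∎

## 5 Examples

The next two situations show that the phenomenon does not depend on an unbounded latent space, on corners in the constraint function, or on irrational shifts. In both we take $\theta_j=\log_2p_j$, where the $p_j$ are now distinct primes greater than 8, and we choose $a,b$ so that $\tau$ is not computable.

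**Example 1** (compact latent space). Consider model (1) with the standard normal kernel and $\mathcal S=\mathcal P([0,1])$. Denote by $\mu^\flat$ the image of a measure $\mu$ under $y\mapsto2^{-y}$. This map turns $*$ into multiplicative convolution, written $\circledast$. The mean of $\pi_t^\flat$ is $\gamma(5-t)/4$, where

$$\gamma=\int2^{-y}R(dy)\ge\frac{1-\varepsilon}2-\frac{3\varepsilon}{16}>0$$

is rational. Put $t(\pi)=5-(4/\gamma)\int y\,d\pi$.

With $\Delta$ and $Q$ as in Appendix B, write $\Delta^\flat=\sum_jd_j\delta_{s_j}$ and $(Q*\sigma_t)^\flat=\nu_0+t\nu_1$. These measures have finitely many atoms, with rational positions in $(0,1]$ and rational weights. Let

$$\mu_\pi=\Delta^\flat\circledast\pi-\nu_0-t(\pi)\nu_1=\Delta^\flat\circledast\big(\pi-\pi^\flat_{t(\pi)}\big).$$

The operator $\Delta^\flat\circledast$ is injective, being a product of operators at distance at most $\lambda<1$ from the identity. By Theorem 3.1, $\mu_\pi=0$ exactly when $\pi=\pi_t^\flat$ for some $t\in[0,\tau]$.

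Let $\varphi_s$ be the centered normal density of variance $s$. Then $(\mu_\pi*\varphi_2)(x)=E_\pi\Psi(x,X_1)$, where

$$\Psi(x,x_1)=\sum_jd_j\varphi_{2-s_j^2}(x-s_jx_1)-(\nu_0*\varphi_2)(x)-(5-4x_1/\gamma)(\nu_1*\varphi_2)(x).$$

The function $\psi(x_1,x_2)=\int\Psi(x,x_1)\Psi(x,x_2)\,dx$ is a finite sum of polynomials times exponentials of quadratics, and

$$E_\pi\psi(X_1,X_2)=\int(\mu_\pi*\varphi_2)^2dx.$$

Under the single analytic constraint $E\psi(X_1,X_2)\le0$, the lower posterior expectation of the mean $\int y\,d\tilde\pi$ is therefore the noncomputable number $\gamma(5-\tau)/4$.

**Example 2** (discrete latent space). As in the second example of Betrò et al. (2006), let the $Y_i$ be positive integers, with a constraint $EY_1\le\alpha_1$. Let the kernel be positive and, at the observed data, bounded. Take $\lambda<1/\max_jp_j$. The images of the $\pi_t$, $0\le t\le\tau$, under $y\mapsto2^y$ are carried by the positive integers and have bounded means. Choose $\alpha_1$ above this bound.

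With $Z_i=T_i(\log_2Y_i)$, add the constraint $\int f\,dq\le0$, where

$$f(\pi)=P_\pi(Z_1=Z_2)-P_\pi(Z_1=-Z_2)=\tfrac12\sum_z\big(P_\pi(Z_1=z)-P_\pi(Z_1=-z)\big)^2.$$

This is a finite rational combination of probabilities $P_\pi(Y_1/Y_2=c)$ and $P_\pi(Y_1Y_2=c)$, with $c$ rational. By Eq. (8), with $\hat\kappa$ replaced by 1, it vanishes exactly on the images of the $\pi_t$, $0\le t\le\tau$. The upper posterior expectation of $\tilde\pi(\{2\})$ is thus the noncomputable number $(1-\varepsilon)\tau$.

## Appendix A

A real number is *computable* if an algorithm approximates it to any requested accuracy. It is *upper semicomputable* if the rationals exceeding it can be enumerated by an algorithm or, equivalently, if it is the limit of a computable nonincreasing sequence of rationals. A real function is computable if its values can be approximated to any accuracy from approximations of the argument.

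On a compact rational polytope, a computable function has a computable modulus of continuity, maximum and integral. Its isolated zeros are computable points. If it is smooth near a rational box, each of its derivatives is computable there. See Weihrauch (2000). We also use two facts from logic.

- A1 (Davis, Putnam, Robinson and Matiyasevich; see Matiyasevich 1993): every computably enumerable subset of $\mathbb N^j$ has the form $\{u:D(u,w)=0\text{ for some }w\in\mathbb N^{j'}\}$, with $D$ an integer polynomial. In particular, the existence of a zero in natural numbers is undecidable.
- A2: no computable double sequence $s(e,j)$ of rationals converges, as $j\to\infty$, to the indicator of $\{e:W_e\text{ is infinite}\}$. Indeed, this set is $\Pi_2$-complete, whereas such limits are $\Delta_2$ (Soare 1987).

**Lemma A.1** *The function $\Phi$ in Eq. (9) is computable, uniformly in the elementary problem.*

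*Proof* Each of $l,f_1,\ldots,f_m$ has the form $\int z\,d\pi^{\otimes d}$, with $z$ computable and bounded by a known constant. For the $f_i$, this uses that the tails of $\kappa$ can be bounded effectively, because $\int\kappa=1$. Moreover, $p(x;\pi)\ge\frac12\min_{0\le y\le4}\kappa(x-y)$ on $\mathcal S$, which gives a computable positive lower bound on $l$.

For an integer $N\ge2$ and a positive even integer $M$, let $\pi'$ be the image of $\pi$ under $y\mapsto\min(\lfloor My\rfloor/M,N)$. Then $\pi'\in\mathcal S$ and $g(\pi')\ge g(\pi)$. Since $\pi((N,\infty))\le2/N$, we can choose first $N$ and then $M$ so that all the ratios $(f_i-\alpha_i)/l$ change by less than a prescribed amount, uniformly on $\mathcal S$.

For bounded $\beta$, $\Phi(\beta)$ is therefore within a prescribed error of the maximum over those elements of $\mathcal S$ that are carried by the grid. This is the maximum of a computable function on a rational polytope. ∎

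The proof of the next lemma adapts a desingularization argument familiar from Wilkie (1996).

**Lemma A.2** *Let $h,h_1,\ldots,h_s$ be real analytic and computable near $v^*\in\mathbb R^p$. If $v^*$ is a local maximizer of $h$ on $\{h_1\le0,\ldots,h_s\le0\}$, then $h(v^*)$ is computable.*

*Proof* Let $\mathcal O$ be the ring generated by these functions and all their partial derivatives. Its elements are analytic and computable near $v^*$. Let $\mathcal I$ consist of those vanishing at $v^*$.

Choose $u_1,\ldots,u_c\in\mathcal I$ with linearly independent gradients at $v^*$, with $c$ maximal. After reordering the coordinates, $J=\det(\partial u_i/\partial v_j)_{i,j\le c}$ is nonzero at $v^*$; we set $J=1$ if $c=0$. Near $v^*$, the set $\mathcal Z=\{u_1=\cdots=u_c=0\}$ is an analytic graph over the coordinates $v_{c+1},\ldots,v_p$.

For $j>c$, let $D_ju\in\mathcal O$ be the Jacobian determinant of $(u_1,\ldots,u_c,u)$ with respect to $(v_1,\ldots,v_c,v_j)$. On $\mathcal Z$,

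$$D_ju=J\,\frac{\partial(u|_{\mathcal Z})}{\partial v_j}.$$

Maximality of $c$ gives $D_j\mathcal I\subset\mathcal I$. By induction on the order of vanishing, every element of $\mathcal I$ vanishes to infinite order along $\mathcal Z$ at $v^*$. It therefore vanishes identically on $\mathcal Z$ near $v^*$.

In particular, the constraints active at $v^*$ remain active on $\mathcal Z$, so $\mathcal Z$ is locally feasible. Then $v^*$ is a critical point of $h|_{\mathcal Z}$, that is, $D_jh\in\mathcal I$ for all $j>c$. It follows that $h$ is constant on $\mathcal Z$ near $v^*$.

Take a nearby point of $\mathcal Z$ whose last $p-c$ coordinates are rational. Its other coordinates form an isolated zero of a computable system, so the point is computable. The value of $h$ there is $h(v^*)$. ∎

## Appendix B

*Proof of Theorem 3.1.* We first determine when $\pi_t$ is nonnegative (Step 1). We then write an arbitrary $\pi$ as $R*\sigma$ (Step 2) and construct $\omega$ so that $\pi*\omega$ is symmetric exactly when $\sigma$ is (Step 3). Nonnegativity of $\pi$ finally forces $\sigma=\sigma_t$ (Step 4).

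**Step 1** *$\pi_t\ge0$ if, and only if, $0\le t\le\tau$.*

The measure $\pi_t$ is the sum of $(1-\varepsilon)\delta_1*\sigma_t$, carried by $\{0,1,2\}$, and of positive multiples of the blocks $\delta_{6+\theta\cdot n}*G_n*\sigma_t$. The block with $n=0$ is carried by $\{3,\ldots,9\}$. Different blocks lie in different cosets of $\mathbb Z$, by the choice of the $\theta_j$. Hence $\pi_t\ge0$ exactly when every summand is nonnegative.

For the first summand this means $0\le t\le1$. Writing $a,b$ for $a(n),b(n)$, the masses of $G_n*\sigma_t$ at $-3,\ldots,3$ are

$$\frac{b(1-t)}2,\quad bt,\quad0,\quad a(1-t)-bt,\quad2at,\quad a(1-t)+bt,\quad\frac{b(1-t)}2.$$

For $t\in[0,1]$ they are all nonnegative exactly when $t\le a/(a+b)$, which proves the claim.

Moreover, $\pi_t$ has mass 1 and first moment at most $(1-\varepsilon)+7\varepsilon\le2$. Its restriction to $A$ is $(1-\varepsilon)t\delta_1$.

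**Step 2** *Every $\pi\in\mathcal P([0,\infty))$ equals $R*\sigma$ for a unique finite signed measure $\sigma$. If $\sigma$ is symmetric, it is a probability on $[-1,1]$.*

Write $R=(1-\varepsilon)\delta_1*(\delta_0+W)$, where $W=\frac\varepsilon{1-\varepsilon}\delta_{-1}*V$. The measure $W$ is carried by $[3,\infty)$ and has norm at most $3/5$. Thus $R$ has the convolution inverse

$$R^{-1}=\frac1{1-\varepsilon}\,\delta_{-1}*\sum_{j\ge0}(-W)^{*j}.$$

This is $(1-\varepsilon)^{-1}\delta_{-1}$ plus a measure carried by $[2,\infty)$. Consequently $\sigma=R^{-1}*\pi$ has mass 1, is carried by $[-1,\infty)$, and is nonnegative on $(-\infty,2)$. If it is symmetric, it is carried by $[-1,1]$, and so it is a probability.

**Step 3** *There is an $\omega$ as in the statement such that $\pi*\omega$ is symmetric if, and only if, $\sigma$ is.*

Let $d$ be a positive integer exceeding the degrees of $a$ and $b$. Multiplying either of the series $\sum_na(n)z^n$ and $\sum_nb(n)z^n$ by $\prod_j(1-z_j)^d$ gives an integer polynomial. Its degree in each variable is less than $d$, so it can be computed. The substitution $z_j=\lambda$ shows that $C$ is a rational number that can be computed exactly. Put

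$$\Delta=(\delta_0-\lambda\delta_{\theta_1})^{*d}*\cdots*(\delta_0-\lambda\delta_{\theta_k})^{*d},\qquad Q=\Delta*R.$$

The substitution $z_j=\lambda\delta_{\theta_j}$ shows that $Q$ is finitely supported, with rational weights and atoms in $\mathbb Z+\sum_j\theta_j\mathbb Z$, and that it can be computed exactly. Both $\Delta$ and $R$ are invertible, so $\hat\Delta$ and $\hat Q$ have no real zeros.

Let $\check Q$ be the reflection of $Q$ about 0, and define $\omega=\Delta*\check Q$. Then $\omega\ne0$, and

$$\pi*\omega=\sigma*Q*\check Q.$$

The Fourier transform of this measure is $\hat\sigma|\hat Q|^2$, which is real exactly when $\hat\sigma$ is. In particular, $\pi_t*\omega$ is symmetric for every $t\in[0,\tau]$.

**Step 4** *If $\pi\in\mathcal P([0,\infty))$ and $\pi*\omega$ is symmetric, then $\pi=\pi_t$ for some $t\in[0,\tau]$.*

By Steps 2 and 3, $\pi=R*\sigma$ with $\sigma$ a symmetric probability on $[-1,1]$. We compute the mass of the open interval $(5,6)$.

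The term $\delta_1*\sigma$ is carried by $[0,2]$. The blocks $\delta_{6+\theta\cdot n}*G_n*\sigma$ with $n\ne0$ are carried by $[6,\infty)$, because $\theta_j\ge3$. So only the block with $n=0$ contributes. Within that block, none of $\delta_{-2}*\sigma$, $\delta_1*\sigma$ and $\delta_2*\sigma$ charges $(-1,0)$. Therefore

$$0\le\pi((5,6))=-\frac{\varepsilon\,b(0)}C\,\sigma((-1,0)).$$

Hence $\sigma((-1,0))=0$ and, by symmetry, $\sigma((0,1))=0$. Thus $\sigma=\sigma_t$ for some $t$, and Step 1 gives $0\le t\le\tau$. ∎

## Appendix C

*Proof of Theorem 4.3.* The following tiling problem is NEXP-complete (Papadimitriou 1994, Chap. 20). The input consists of a finite set of tiles, horizontal and vertical compatibility relations, an initial tile, and an integer $n\ge2$ in binary. The question is whether the $n\times n$ square has a compatible tiling with the initial tile in its first cell. We pass from tilings to probabilities through Turán's theorem, in the spirit of Motzkin and Straus (1965).

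**Step 1** *Encoding on the line.*

Let $N=n^2$. A *letter* is a tile, either marked or unmarked; number the letters $1,\ldots,M$. Read the square row by row and mark its first column. A tiling then corresponds to a word $c_0\ldots c_{N-1}$ satisfying three conditions:

(a) $c_0$ is the marked initial tile, and $c_1,\ldots,c_{n-1}$ are unmarked;

(b) $c_i,c_{i+1}$ are horizontally compatible unless $c_{i+1}$ is marked;

(c) $c_i,c_{i+n}$ are vertically compatible and have the same marking.

Put $\zeta=1/(10N)$ and $J=BN^5M$, where the integer $B$ will depend only on $\eta$, $\kappa$ and the sample. Identify a pair $(c,u)$, where $c$ is a letter and $-\zeta\le u\le N-1+\zeta$, with the point $J(2Nc+u)$. Let $H$ be the set of those points for which $c$ is the marked initial tile if $u<1/2$, and $c$ is unmarked if $1/2\le u<n-1/2$.

Two points $(c,u),(c',u')$ of $H$ with $u\le u'$ *clash* if one of the following holds:

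- $u'-u<1-2\zeta$;
- $|u'-u-1|<1/2$ and $(c,c')$ violates (b);
- $|u'-u-n|<1/2$ and $(c,c')$ violates (c).

For a valid word, points $(c_i,u_i)$ with $|u_i-i|\le\zeta$ lie in $H$ and do not clash. Conversely, $N$ points of $H$ without clashes, ordered by $u$, satisfy $|u_i-i|\le2N\zeta=1/5$. They therefore spell a valid word.

**Step 2** *The constraints.*

Let the integer $v\ge1$ bound the variance of $\kappa$. Put $\delta=100vN^2/J^2$ and $w=1/(3JNM)$. Then

$$P(|\xi_1|>J\zeta)\le\delta,\qquad\frac\delta w=\frac{300v}{BN^2}.$$

With $s=s(\pi)=P_\pi(X_1\in H)$, define

$$f_1(\pi)=P_\pi(X_1>0)-\frac sw,\qquad\alpha_1=\frac12+\frac1J,$$

$$f_2(\pi)=P_\pi(X_1,X_2\text{ lie in }H\text{ and clash})-\Big(\frac1N+\frac1{2N^2}\Big)s^2,\qquad\alpha_2=2\delta^2.$$

These constraints have the required form and can be written down in polynomial time. If $Y_1\in\{0,1\}$, then $X_1\in H$ requires $|\xi_1|>J\zeta$. Hence $s(\delta_0)\le\delta$, and the point mass at $\delta_0$ is strictly feasible.

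**Step 3** *If a tiling exists, then $U\ge1-\eta$.*

Let $\pi$ give mass $1-w$ to the point 1, and mass $w/N$ to each point $(c_i,i)$ of a valid word. Then $\pi\in\mathcal S$. Take $B\ge2400v$, so that $s\ge w(1-\delta)\ge w/2$ and $2\delta\le s/(2N^2)$. The first of these bounds gives $f_1(\pi)\le1/2$.

Two observations in $H$ whose errors are at most $J\zeta$ in modulus can clash only if they have the same latent value. The probability of a clash is thus at most $s^2/N+2\delta s$, and so $f_2(\pi)\le0$. The point mass at $\pi$ belongs to $\Gamma$, whence $U\ge1-w\ge1-\eta$ for $B\ge1/\eta$.

**Step 4** *If no tiling exists, then $U\le\eta$.*

Any $N$ points of $H$ now contain a clash. By Turán's theorem, any $j$ points of $H$ contain at least $j^2/(2(N-1))-j/2$ clashing pairs. Apply this to i.i.d. points, take expectations and let $j\to\infty$. It follows that two independent points with a common law on $H$ clash with probability at least $1/(N-1)$. Therefore $f_2\ge s^2/(2N^2)$ on $\mathcal S$.

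For $q\in\Gamma$, the second constraint and the Cauchy–Schwarz inequality give $\int s\,dq\le2N\delta$. On the other hand, since $Y_1\ge0$ and $\kappa$ is even,

$$P_\pi(X_1>0)\ge\tfrac12+\gamma\,\pi(A),\qquad\gamma=\int_0^{1/2}\kappa(x)\,dx>0.$$

The first constraint then yields

$$\gamma\int g\,dq\le\frac1J+\frac{2N\delta}w\le\frac{601v}B.$$

Hence $U\le(\max l/\min l)\,601v/(\gamma B)$, which is at most $\eta$ for $B$ large enough. ∎
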